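# How Far Is Knightian Uncertainty of Finite Order from Set-Valued Transitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

The upper probabilities of set-valued transitions are the Choquet capacities of infinite order. We ask whether a capacity of high finite order $r$ on $n$ states can be replaced by one set-valued transition on the same states, keeping the worst-case expectation of every nonnegative cost within a small factor. We show that: (1) for every fixed $r\ge2$ and $\varepsilon>0$ and all large $n$, the factor can exceed $n^{1/4-\varepsilon}$; (2) this loss occurs in a two-action planning problem in which every such replacement selects the wrong action; and (3) when $r$ may grow with $n$, the worst factor lies between $\Omega((n/r)^{1/6-\varepsilon})$ and $\lceil n/r\rceil$, so it is bounded exactly when $r$ is linear in $n$.

## 1 Introduction

In a *Markov decision process with set-valued transitions* (MDPST), chance draws a set of states and an adversary picks the successor from it. Trevizan *et al.* [2007] proposed this model as a subclass of MDPs with imprecise probabilities (MDPIPs) whose Bellman backups need no linear program. They remark that its transitions are capacities of infinite order, whereas the interval transitions of Givan *et al.* [2000] are capacities of order two.

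Between these lie the orders $3,4,5,\dots$ A capacity of order $r$ is exactly set-valued on every coarsening of the state space into $r$ blocks. One might therefore hope that some moderate order makes an MDPST a good surrogate. We show that no fixed order does: the error remains polynomial in the number of states.

The closest work concerns order two, that is, monotone submodular functions. Devanur *et al.* [2013] observe that the worst factor there is $O(\sqrt n\log n)$, by Goemans *et al.* [2009], and $\Omega(n^{1/3}/\log^2n)$, by Balcan and Harvey [2011] and Badanidiyuru *et al.* [2012]. They also obtain a constant factor for budget-additive functions, which covers intervals. The lower bound uses matroid rank functions, and any matroid with a circuit of three or more elements fails to have order three. Finite orders are studied by Chateauneuf and Jaffray [1989] and Bérczi *et al.* [2024], and outer approximation by belief functions is studied by Montes *et al.* [2019]. We know of no published unbounded lower bound for any order $r\ge3$.

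Our exponent $1/4$ is the log-density threshold of dense subgraph problems [Bhaskara *et al.*, 2010; Chlamtáč *et al.*, 2017]. Like the Sherali–Adams solutions of Chlamtáč and Manurangsi [2018], we weight small configurations in a random hypergraph by optimizing over their extensions. We do so through the rank function of Hrushovski [1993]. Such weights concern only small sets, whereas a capacity must satisfy its inequalities on all events, and the events we need have nearly $\sqrt n$ states. The new step is to bridge this difference.

Section 2 fixes the definitions. Section 3 states the main theorem and builds the hypergraph. Section 4 extends its weights to large events. Section 5 completes the proof and gives the planning problem. Section 6 treats growing orders, and Section 7 concludes.

## 2 Background

### 2.1 Orders of capacities

Let $\mathcal S$ be a set of $n$ states, and write $S+e$ for $S\cup\{e\}$. For a set function $f$, let $\nabla_Xf(S)=f(S)-f(S\cup X)$. A function with $f(\emptyset)=0$ has *order $r$* (is $r$-alternating) if

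$$\nabla_{X_1}\cdots\nabla_{X_j}f(S)\le0\qquad\text{for } 1\le j\le r\text{ and all } S,X_1,\dots,X_j\subseteq\mathcal S.\tag{1}$$

We have $\nabla_{X\cup Y}f(S)=\nabla_Xf(S)+\nabla_Yf(S\cup X)$ and $\nabla_X\nabla_X=\nabla_X$. Hence it suffices to check (1) for distinct singletons:

$$\sum_{J\subseteq I}(-1)^{|J|}f(S\cup J)\le0\qquad\text{whenever } I\cap S=\emptyset,\ 1\le|I|\le r.\tag{2}$$

Such an $f$ is a *capacity* if $f(\mathcal S)=1$. For $r\ge2$ it is the upper probability of the credal set $\mathcal K=\{P:P\le f\}$. For $V\ge0$ we then have $\max_{P\in\mathcal K}\mathbb E_PV=\int_0^\infty f(\{V>t\})\,dt$ [Choquet, 1954; Walley, 1991].

Given weights $m(k)\ge0$ on nonempty sets $k\subseteq\mathcal S$, let

$$Pl_m(S)=\sum_{k\cap S\ne\emptyset}m(k).$$

A set-valued transition is such an $m$ with total weight one, called a *mass assignment*. Every $Pl_m$ has all orders. Conversely, by Möbius inversion, a function of order $n$ on $n$ states equals some $Pl_m$ [Shafer, 1976].

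### 2.2 Distortion

**Definition 1** *The **distortion** of a capacity $f$ is the least $\rho$ such that $f/\rho\le Pl_m\le f$ for some weights $m\ge0$. Its supremum over capacities of order $r$ on $n$ states is $\rho_r(n)$.*

By integration over level sets, the condition says that the MDPST backup $\sum_km(k)\max_{s\in k}V(s)$ lies between $1/\rho$ and $1$ times the true backup, for every $V\ge0$. We do not normalize $m$, which only strengthens lower bounds: a mass assignment with $f/a\le Pl_m\le bf$ has $ab\ge\rho$.

## 3 A hard transition for every fixed order

**Theorem 1** *Fix $r\ge2$ and $0<\varepsilon<1/20$. For all large $n$ there are a capacity $f$ of order $r$ on $n$ states and random events $A,B$ such that:*

*(i) $\mathbb E\,Pl_m(B)\le n^{\varepsilon}\,\mathbb E\,Pl_m(A)$ for all $m\ge0$;*

*(ii) $\mathbb Ef(B)\ge n^{1/4-3\varepsilon}\,\mathbb Ef(A)$ and $\mathbb Ef(B)>0$.*

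*Consequently $\rho_r(n)\ge n^{1/4-4\varepsilon}$.*

The consequence holds because distortion $\rho$ and (i) give $\mathbb Ef(B)\le\rho n^\varepsilon\mathbb Ef(A)$. Through Section 5, implicit constants depend only on $r$ and $\varepsilon$, and we set

$$d=\lceil3/\varepsilon\rceil,\quad v=\lceil n^{1/2+\varepsilon}\rceil,\quad q=n^{1/4},\quad\theta=n^{-\varepsilon},\quad\kappa=(\ln n)^2,\quad Q=2\kappa q/\theta.$$

The states will be the edges of a $d$-uniform hypergraph. For a set $H$ of edges, let $\delta(H)=|\bigcup H|-(d-2)|H|$. This function is submodular and satisfies $\delta(H)\le2|H|$.

**Lemma 2** *There is a $d$-uniform hypergraph with $v$ vertices and $n$ edges such that:*

*H1. $\delta(H)\ge\varepsilon|H|$ whenever $|H|\le n^\varepsilon$;*

*H2. every set $k$ of edges covers at least $n^{-\varepsilon}\min(|k|,v)$ vertices;*

*H3. at most $v^3$ nonempty sets $H$ have $|H|\le3/\varepsilon$ and $\delta(H)\le3$.*

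**Proof** Choose the edges independently and uniformly. Expose the $dj$ vertices of $j\le n^\varepsilon$ given edges one at a time. Then $\delta$ equals $2j$ minus the number of repeats, and at least $x$ repeats occur with probability at most $2^{dj}(2dj/v)^x$.

Taking $x=(2-\varepsilon)j$ and summing over at most $(3n/j)^j$ sets, H1 fails at size $j$ with probability at most $(O(njv^{\varepsilon-2}))^j\le(O(n^{-0.4\varepsilon}))^j$. Taking $x=2j-3$, the expected number of sets in H3 is $\sum_jO(n^jv^{3-2j})=o(v^3)$.

Finally, for $1\le\lambda\le n^{-\varepsilon}v$, some $\lambda$ vertices contain $\lambda$ edges with probability at most $(vn\cdot n^{-\varepsilon d})^\lambda\le n^{-\lambda}$. If this never happens, H2 holds. So all three properties hold with probability $1-o(1)$. □

Fix such a hypergraph. A *star* is the set of all edges through one vertex. For $|T|\le n^{\varepsilon/2}$ define

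$$\operatorname{rk}(T)=\min\{\delta(H):T\subseteq H,\ |H|\le n^\varepsilon\}.$$

Write $\operatorname{rk}(J|T)=\operatorname{rk}(J\cup T)-\operatorname{rk}(T)$ and $\operatorname{cl}(T)=\{e:\operatorname{rk}(e|T)=0\}$.

**Lemma 3** *The following hold.*

*R1. On sets of size at most $n^{\varepsilon/2}$, $\operatorname{rk}$ is integer-valued, monotone and submodular, and $\varepsilon|T|\le\operatorname{rk}(T)\le2|T|$.*

*R2. If $|T|\le n^{\varepsilon/3}$, then $|\operatorname{cl}(T)|\le2|T|/\varepsilon$.*

*R3. Two edges in a star satisfy $\operatorname{rk}(e'|e)\le1$. All but at most $2/\varepsilon$ edges of a star have rank $2$, and the others have rank $1$.*

*R4. Only $O(v^3)$ pairs satisfy $\operatorname{rk}(e'|e)\le1$.*

**Proof** The bounds in R1 follow from H1 and $\delta(T)\le2|T|$, and monotonicity is immediate. By H1, a minimizer for $T$ has at most $2|T|/\varepsilon$ edges. So the union and intersection of two minimizers are eligible in the definition of $\operatorname{rk}$, which gives submodularity.

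Adding members of $\operatorname{cl}(T)$ to $T$ does not change its rank. If R2 failed, we could in this way reach a set of size $\lfloor2|T|/\varepsilon\rfloor+1$ and rank at most $2|T|$, contradicting R1.

Adding an edge that meets $\bigcup H$ raises $\delta(H)$ by at most one, which gives the first claim of R3. Now let $e,e'$ be edges of rank one in a star, with minimizers $H,H'$. If these share an edge, then $\delta(H\cup H')\le2-\delta(H\cap H')\le1$. If they do not, their common vertex again gives $\delta(H\cup H')\le1$. Thus $e'\in\operatorname{cl}(e)$, and R2 applies.

Each pair in R4 lies in a set counted by H3. □

## 4 From small configurations to large events

Let $p(J|T)=q^{-\operatorname{rk}(J|T)}$ and $p(J)=p(J|\emptyset)$. As a guide, imagine a random reachable set that contains each small $T$ with probability $\theta^{|T|}p(T)$. Without assuming that it exists, we construct numbers $\Phi(T,S)$ that behave like the probability that it misses $S$, given that it contains $T$.

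Put $K=r+1+2\lceil2(r+5)/\varepsilon\rceil$. In this section $T$ and $S$ are disjoint and $|T|\le K$. A quantity is *negligible* if its absolute value is at most $n^{O(1)}\exp(-\kappa)$.

Call $e$ *tied* to $T$ if $\operatorname{rk}(e|T)\le1$. Otherwise call it *free* for $T$; then $p(e|T)=q^{-2}$. Let $S_T$ be the tied part of $S$, and define

$$\mu(T,S)=\theta\sum_{e\in S_T}p(e|T).$$

By R1, $\mu$ is nondecreasing in both arguments. The pair $(T,S)$ is *light* if $\mu(T,S)\le\kappa$.

For an ordering $\sigma$ of a set, $\sigma_e$ denotes the set of predecessors of $e$. A sequence $\sigma$ of distinct states is *$a$-thin* if $\mu(e,\sigma_e)\le a$ for each of its members. A set is *admissible* if it contains no $\kappa$-thin sequence longer than $2q^2$. Subsets of admissible sets are admissible.

**Lemma 4** *Let $\sigma$ be an ordering of $S$.*

*(a) If $S$ is admissible, at most $2q^2$ of its states have $(T+e,\sigma_e)$ light. Those among them that are tied to $T$ satisfy $\sum\theta p(e|T)\le2\kappa$, and so number at most $Q$.*

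*(b) If $\sum_e\mu(e,\sigma_e)\le a|S|$ with $a\ge1$, then $S$ contains a $1$-thin sequence of length at least $|S|/(4a)$.*

**Proof** (a) These states form a $\kappa$-thin sequence. Lightness at the last tied one bounds the sum over the earlier tied ones by $\kappa$.

(b) Keep each state independently with probability $1/(2a)$. The number kept, minus the sum of the $\mu$-values within the kept sequence, has expectation at least $|S|/(4a)$. Fix an outcome attaining this, and delete the states whose value exceeds one. □

### 4.1 Events whose states are all tied

Let $D=\lceil20\kappa\rceil$. When $S=S_T$, define

$$\Psi(T,S)=\sum_{J\subseteq S,\ |J|\le D}(-\theta)^{|J|}p(J|T).$$

**Lemma 5** *If $S=S_T$ and $\mu=\mu(T,S)\le2\kappa$, then $\Psi(T,S)=(1+o(1))\exp(-\mu)$, uniformly in $T$ and $S$. Moreover, the sum of the terms with $|J|=D$ is negligible.*

**Proof** Write $p_e=p(e|T)$ and

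$$c(J)=\sum_{I\subseteq J}p(I|T)\prod_{e\in J\setminus I}(-p_e).$$

We first show that, for some $\beta=o(1)$,

$$\sum_{J\subseteq S,\ |J|=j}\theta^j|c(J)|\le\beta^j\qquad(1\le j\le D).\tag{3}$$

Let $S_1=\{e\in S:\operatorname{rk}(e|T)=1\}$, so that $|S_1|\le Q$. On every subset of $S_1$ of size at most $n^{\varepsilon/3}$, the function $\operatorname{rk}(\cdot|T)$ is a matroid rank. Suppose $J$ contains a member $e$ of $\operatorname{cl}(T)$, or $J\subseteq S_1$ has an element $e$ that lies in no circuit of $J$. Then the terms $I$ and $I+e$ cancel, and $c(J)=0$. Call the remaining sets $J$ *cyclic*. They satisfy $|c(J)|\le2^jq^{-\operatorname{rk}(J|T)}$.

Let $\ell=\lfloor n^{\varepsilon/4}\rfloor$ and $g=\lceil(2K+1)/\varepsilon\rceil$. We count the cyclic $j$-sets inside a set $X\subseteq S_1$ of size $O(\ell)$. By R1, each nonempty $U\subseteq X$ has

$$|U|\le(2K+\operatorname{rk}(U|T))/\varepsilon\le g\operatorname{rk}(U|T).$$

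A matroid satisfying this inequality for all $U$ can be partitioned into $g$ independent sets [Edmonds, 1965]. Each $J$ has at least $j/g$ elements in some class $X_i$.

Fix $i$ and $R=J\setminus X_i$, and accumulate the possible sets $J\cap X_i$ one at a time into a union $Y$. Whenever $Y$ grows, a new element lies in a circuit of $Y\cup R$, so the nullity (size minus rank) of $Y\cup R$ increases. That nullity is at most $|R|\le j$, because $Y$ is independent. Hence $|Y|\le j^2$ at the end. So the number of cyclic $j$-sets in $X$ is at most

$$g\,(O(\ell))^{j(1-1/g)}(j^2+1)^j.\tag{4}$$

Now form $U\subseteq S_1$ by including each element independently with probability $\pi=\ell/Q$. Consider a cyclic $j$-set $J$ of rank $b$. By Markov's inequality, with probability at least $\pi^b/2$ the set $U$ contains a fixed basis of $J$ and has size at most $3\ell$. In that case $J$ lies in $S_1\cap\operatorname{cl}(T\cup U)$, which has size $O(\ell)$ by R2. Thus $\sum_J\pi^{\operatorname{rk}(J|T)}$ is at most twice (4).

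Since $\theta/q=(2\kappa/\ell)\pi$ and $\theta\le2\kappa/\ell$, we have $\theta^jq^{-b}\le(2\kappa/\ell)^j\pi^b$. This proves (3) with $\beta=O(\kappa D^2\ell^{-1/g})$.

By inversion, $p(J|T)=\sum_{I\subseteq J}c(I)\prod_{e\in J\setminus I}p_e$. Hence, for $i\le D$, the terms of $\Psi$ with $|J|=i$ sum to the coefficient $\gamma_i$ of $u^i$ in

$$\Gamma(u)=\sum_{I\subseteq S,\ |I|\le D}(-u\theta)^{|I|}c(I)\prod_{e\in S\setminus I}(1-u\theta p_e).$$

By (3), $\Gamma(1)=(1+O(\beta))\prod_e(1-\theta p_e)=(1+o(1))\exp(-\mu)$. Also by (3), $\sum_i|\gamma_i|2^i\le2\exp(2\mu)$. Therefore $\sum_{i\ge D}|\gamma_i|\le2\exp(-9\kappa)$, and both claims follow. □

### 4.2 Admissible events

Fix a total order $<$ on $\mathcal S$, and let $S_{<e}$ be the members of $S$ below $e$. We define $\Phi$ by a truncated recursion, in the spirit of correlation decay [Weitz, 2006]. If $(T,S)$ is not light, $\Phi(T,S)=0$. Otherwise

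$$\Phi(T,S)=\Psi(T,S_T)-\theta q^{-2}\sum_{e\in S\setminus S_T}\Phi(T+e,\ S_T\cup S_{<e}),\tag{5}$$

where the sum is omitted when $|T|=K$.

**Lemma 6** *If $S$ is admissible and $(T,S)$ is light, then $\Phi(T,S)=(1+o(1))\exp(-\mu(T,S))$. In particular, $0\le\Phi\le2$ on admissible sets.*

**Proof** Use downward induction on $|T|$. By Lemma 4(a), the sum in (5) has at most $2q^2$ nonzero terms. Each lies between $0$ and $2\exp(-\mu(T,S))$, by monotonicity of $\mu$. So (5) subtracts at most $4\theta\exp(-\mu(T,S))$ from the value given by Lemma 5. □

A *chain* is a sequence of sets $S_0,\dots,S_l$ with $S_i=S_{i-1}+e_i$, $e_i\notin S_{i-1}$, and $S_l$ admissible. For $|T|<K$, its *defect* at $T$ is

$$\Phi(T,S_0)-\Phi(T,S_l)-\sum_{i=1}^l\theta p(e_i|T)\,\Phi(T+e_i,S_{i-1}).$$

A real random set would have no defects. Defects add under concatenation, and a chain of length zero has defect zero. By monotonicity of $\mu$, the defect is also zero unless $(T,S_0)$ is light.

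**Lemma 7** *If $|T|\le r$, every defect at $T$ has absolute value at most $n^{-r-2}$.*

**Proof** Let $\Delta_t$ be the largest absolute defect with $|T|=t$. By Lemma 6, $\Delta_t\le n^2$. We show that

$$\Delta_t\le\theta^{1/2}\max(\Delta_{t+1},\Delta_{t+2})+\text{negligible}\qquad(t\le K-3).\tag{6}$$

Iterating (6) proves the lemma, by the choice of $K$.

An ordering $\sigma$ of an admissible $S$ is a chain starting at $\emptyset$. Write $\operatorname{def}(T,\sigma)$ for its defect. Every defect is a difference of two of these, so it suffices to bound them. Let $\sigma^*$ list $S_T$ in the order $\sigma$, followed by the free states in the order $<$.

*Step 1: the defect of $\sigma^*$ is negligible.* The free part has defect zero by the definition of $\Phi$. Consider a step from $S'$ to $S'+e$ in the tied part, where we may assume that $(T,S')$ is light. By R2, the three pairs in its defect all have $\mu\le\kappa+O(\theta)$. By Lemma 5, replacing $\Phi$ by $\Psi$ therefore changes each term negligibly. After the replacement, everything cancels except the terms of size $D$ in $\Psi(T+e,S')$, and these are negligible too.

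*Step 2: comparing the two orderings.* For each $e\in S$ define two chains ending at $\sigma_e\cup\sigma^*_e$. The chain $\alpha_e$ starts at $\sigma_e$ and adds states in the order $\sigma^*$. The chain $\alpha^*_e$ starts at $\sigma^*_e$ and adds states in the order $\sigma$. We claim that

$$\operatorname{def}(T,\sigma)-\operatorname{def}(T,\sigma^*)=\sum_{e\in S}\theta p(e|T)\,[\operatorname{def}(T+e,\alpha^*_e)-\operatorname{def}(T+e,\alpha_e)].\tag{7}$$

Indeed, the initial terms of these chains give the left side, and their final terms cancel. Each remaining term belongs to a pair $e,e'$ with $e$ earlier in $\sigma$ and $e'$ earlier in $\sigma^*$. This pair contributes

$$\theta^2p(\{e,e'\}|T)\,\Phi(T+e+e',\ \sigma_e\cup\sigma^*_{e'})$$

once through $\alpha_e$ and once, with the opposite sign, through $\alpha^*_{e'}$.

By Lemma 4(a), applied to both orderings, the free states contribute at most $4\theta\Delta_{t+1}$ to (7). A tied state $h$ has $\sigma^*_h\subseteq\sigma_h$, so $\alpha_h$ has length zero. Let $\mathcal H$ consist of the tied $h$ for which $\sigma^*_h\ne\sigma_h$ and $(T+h,\sigma^*_h)$ is light. Then

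$$|\operatorname{def}(T,\sigma)|\le4\theta\Delta_{t+1}+\sum_{h\in\mathcal H}\theta p(h|T)\,|\operatorname{def}(T+h,\alpha^*_h)|+\text{negligible}.\tag{8}$$

Here $\sum_{h\in\mathcal H}\theta p(h|T)\le2\kappa$ and $|\mathcal H|\le Q$.

*Step 3: a second comparison.* For $h\in\mathcal H$, list $\sigma^*_h$ and then follow $\alpha^*_h$. This is an ordering of $\sigma_h$. Its initial part is tied to $T+h$, and so has negligible defect at $T+h$ by Step 1.

Apply (8) to this ordering at $T+h$, and let $E_h$ be the set that plays the role of $\mathcal H$. Moving tied states to the front leaves the initial part in place. So the members of $E_h$ are free for $T$ and tied to $T+h$, and $|E_h|\le Q$. Substituting back into (8) gives

$$|\operatorname{def}(T,\sigma)|\le4\theta\Delta_{t+1}+(8\kappa\theta+w)\Delta_{t+2}+\text{negligible},\qquad w=\theta^2\sum_{h\in\mathcal H}\sum_{e\in E_h}p(\{h,e\}|T).$$

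*Step 4: $w=O(\theta^2)$.* For $e\in E_h$ we have $\operatorname{rk}(\{h,e\}|T)\le2=\operatorname{rk}(e|T)$. Hence $p(\{h,e\}|T)=q^{-2}$ and $h\in\operatorname{cl}(T+e)$. By R2, each $e$ lies in $O(1)$ sets $E_h$. It remains to show that $E=\bigcup_hE_h$ has size $O(q^2)$.

Fix $e'\in E$ and count the members of $E$ tied to $\{e'\}$. The $O(1)$ sets $E_h$ with $h\in\operatorname{cl}(T+e')$ contribute $O(Q)$. For any other $h$, a member $e\in E_h$ tied to $\{e'\}$ satisfies

$$\operatorname{rk}(\{e,h\}|T+e')=\operatorname{rk}(e|T+e')\le1\le\operatorname{rk}(h|T+e').$$

Thus $e\in\operatorname{cl}(T+e'+h)$, which leaves $O(1)$ choices for each $h$. The total is again $O(Q)$.

Only $O(1)$ of the counted states lie in $\operatorname{cl}(e')$, so $\mu(e',E\setminus\{e'\})=O(\kappa)$. Keep each member of $E$ independently with a small enough constant probability. By Markov's inequality, a kept state has $\mu\le\kappa$ relative to the other kept states with probability at least $1/2$. So $E$ contains a $\kappa$-thin sequence of length $\Omega(|E|)$. Admissibility gives $|E|=O(q^2)$, and (6) follows. □

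## 5 The capacity and its cost in planning

**Proof of Theorem 1** For admissible $S$, let

$$f_0(S)=1-\Phi(\emptyset,S)+\frac{1-(1-1/n)^{|S|}}{n}.$$

Then $f_0(\emptyset)=0$. Suppose $S\cup I$ is admissible, $I\cap S=\emptyset$ and $1\le|I|=j\le r$. Applying Lemma 7 to one state of $I$ at a time gives

$$\sum_{J\subseteq I}(-1)^{|J|}f_0(S\cup J)=-\theta^jp(I)\Phi(I,S)+O(n^{-r-2})-n^{-j-1}(1-1/n)^{|S|}\le0.$$

So $f_0$ satisfies (2) on admissible sets. In particular it is monotone there.

Suppose an admissible $S$ contains a $1$-thin sequence $\sigma$ of length $l\ge1$. Lemma 6 gives $\Phi(e,\sigma_e)\ge1/3$ for its members. Lemma 7 and monotonicity then yield

$$f_0(S)\ge\theta l/(4q^2).\tag{9}$$

Put $\tau=\theta/(16\kappa)$, write $x_+=\max(x,0)$, and define

$$f(S)=\begin{cases}1-(1-f_0(S)/\tau)_+^r&\text{if } S\text{ is admissible},\\1&\text{otherwise}.\end{cases}$$

*The function $f$ has order $r$.* We check (2). If $S\cup I$ is not admissible, then $S$ contains a $\kappa$-thin sequence of length at least $2q^2-r\ge q^2$. By Lemma 4(b) and (9), every admissible superset of $S$ has $f_0\ge\tau$. So $f=1$ on all supersets of $S$, and the sum in (2) is zero.

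If $S\cup I$ is admissible, then $J\mapsto f_0(S\cup J)-f_0(S)$ has order $|I|$ on $I$. It therefore equals $Pl_\omega$ for weights $\omega\ge0$ on the subsets of $I$. With $X_i=\{k\subseteq I:i\in k\}$ we obtain

$$f(S\cup J)=\varphi\Big(\omega\Big(\bigcup_{i\in J}X_i\Big)\Big),\qquad\varphi(u)=1-\big(1-(f_0(S)+u)/\tau\big)_+^r.$$

Here $\varphi^{(r-1)}$ is absolutely continuous, and $(-1)^j\varphi^{(j)}\le0$ almost everywhere for $1\le j\le r$. Hence $X\mapsto\varphi(\omega(X))-\varphi(0)$ satisfies (2) on the ground set $2^I$, and so satisfies (1). Applying (1) to the sets $X_i$ gives the required inequality.

*Property (i).* Let $A$ be the star of a uniformly random vertex. Let $B$ contain each state independently with probability $1/v$. By H2, every $k$ satisfies

$$\Pr[k\cap B\ne\emptyset]\le\min(1,|k|/v)\le n^\varepsilon\Pr[k\cap A\ne\emptyset].$$

Summing with weights $m(k)$ gives (i).

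*Property (ii).* By R3, a $\kappa$-thin sequence in a star has length at most $Q\le2q^2$, so stars are admissible. Apply Lemma 7 to any ordering of a star. At most $Q$ terms of the sum are nonzero, and at most $2/\varepsilon$ of them come from states of rank one. Hence

$$f_0(A)\le2\theta\Big(\frac Q{q^2}+\frac2{\varepsilon q}\Big)+O(1/n)=O(\kappa/q),$$

and $f(A)\le rf_0(A)/\tau=O(\kappa^2n^{\varepsilon-1/4})$.

For $B$, properties R2 and R4 give

$$\mathbb E\sum_{e\in B}\mu(e,B\setminus\{e\})\le\theta v^{-2}\,O(v^3/q+n)=o(n/v).$$

So with probability $1-o(1)$ we have $|B|\ge n/(2v)$ and this sum is at most $|B|$. Lemma 4(b) then gives a $1$-thin sequence of length at least $n/(8v)$. Either $B$ is not admissible, or (9) gives $f_0(B)\ge\tau n^{-\varepsilon}$. In both cases $f(B)\ge n^{-\varepsilon}$. This proves (ii).

Finally, divide $f$ by $f(\mathcal S)>0$ to obtain a capacity. □

The events $A$ and $B$ do not depend on $m$. So a single planning problem defeats all surrogates.

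**Corollary 8** *For $r,\varepsilon,n$ as in Theorem 1, there is a finite MDPIP with nonnegative costs whose imprecise transitions are all copies of one credal set of order $r$ on $n$ outcomes, with the following property. If any one mass assignment is substituted for all the copies, the minimax policy of the resulting MDPST has true worst-case cost at least $n^{1/4-4\varepsilon}/2$ times the optimum.*

**Proof** The only decision is at the initial state. Action $a_1$ draws $A$, action $a_2$ draws $B$, and the state records the action and the event. An outcome is then generated from the credal set of $f$. If it lies in the event, the planner pays $1$ after $a_1$ and $n^{-\varepsilon}/2$ after $a_2$. There are no other costs.

Under any mass assignment, $a_1$ has positive cost, and by (i) $a_2$ costs at most half as much. So the MDPST selects $a_2$. Up to a common discount, the true costs are $\mathbb Ef(A)$ and $n^{-\varepsilon}\mathbb Ef(B)/2$. Now apply (ii). □

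## 6 Orders that grow with the state space

**Theorem 9** *For each $0<\varepsilon<1/6$ there is $c_\varepsilon>0$ such that, for all $2\le r\le n$,*

$$c_\varepsilon(n/r)^{1/6-\varepsilon}\le\rho_r(n)\le\lceil n/r\rceil.$$

The lower bound uses locally consistent linear equations [Grigoriev, 2001; Schoenebeck, 2008], arranged as in the dense subgraph instances of Bhaskara *et al.* [2012]. The parameters of Sections 3–5 are no longer in force.

**Proof** *Upper bound.* Partition $\mathcal S$ into $\lceil n/r\rceil$ blocks of size at most $r$. For each block $C$, the function $S\mapsto f(S\cap C)$ is some $Pl_m$. The average of these functions is at most $f$ by monotonicity, and at least $f/\lceil n/r\rceil$ by subadditivity.

*The instance.* Let $d=\lceil3/\varepsilon\rceil+2$ and $\gamma=\varepsilon/12$. Let $q$ be a prime, large in terms of $\varepsilon$, and put $N=\lceil rq^{3+2\varepsilon}\rceil$. Take $d$ groups of $N$ variables over $\mathbb F_q$.

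There are $Nq$ *rows*. Row $c$ has $d$ independent random affine forms $\ell_{cj}(z)=\lambda z_x+b$, where $x$ is uniform in group $j$, $\lambda\ne0$ is uniform and $b$ is uniform. Let $\mathcal C=\{(a+a'j)_{j\le d}:a,a'\in\mathbb F_q\}$. Nonzero words of $\mathcal C^\perp$ have weight at least three, and at most $q^{s-2}$ of them have a given support of size $s$.

The states are the $Nq^3$ pairs $(c,\mathbf a)$ with $\mathbf a\in\mathcal C$. Each equation $\ell_{cj}(z)=\mathbf a_j$ assigns a value to a variable. A *star* now consists of the states that make one given assignment. So each state lies in $d$ stars, which are independent and uniform within their groups.

*Rows against stars.* Let $t=\eta Nq$ be a positive integer with $\eta<q^{-\varepsilon}$. The probability that some $t$ stars include all the stars of states from $t$ distinct rows is at most

$$\binom{dNq}t\binom{Nq}t(q^2\eta^d)^t\le(9dq^2\eta^{d-2})^t\le(9d/q)^t.$$

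So with probability tending to one as $q$ grows, every set of states meets at most $q^\varepsilon$ times as many rows as stars. Consequently

$$\sum_{\text{rows }B}Pl_m(B)\le q^\varepsilon\sum_{\text{stars }A}Pl_m(A)\qquad\text{for all } m\ge0.\tag{10}$$

*Short combinations of equations.* For $y\in(\mathcal C^\perp)^{Nq}$, let $\chi(y)$ be the linear part of $\sum_{c,j}y_{cj}\ell_{cj}$. Put $W=Nq^{-1-\varepsilon}$. We claim that, with probability tending to one, every $y$ of weight $w\le W$ has $\chi(y)$ of weight at least $\gamma w$.

Let $u=N/(qw)\ge q^\varepsilon$. A vector of weight $w$ has $i$ nonzero blocks with $w/d\le i\le w/3$. So the number of such vectors is at most

$$\sum_i\binom{Nq}i2^{di}q^{w-2i}\le(O(u^{1/3}q))^w.$$

Add the $w$ terms of $\chi(y)$ one at a time, and put $\pi=\sqrt{2/u}/q$. A term leaves the weight unchanged with conditional probability at most $w/N\le\pi$. It lowers the weight with conditional probability at most $w/(N(q-1))\le\pi^2$. The final weight is therefore below $\gamma w$ with probability at most $3^w\pi^{(1-\gamma)w}$.

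The product of the two bounds is at most $(O(u^{-1/8}q^\gamma))^w\le(O(q^{-\varepsilon/24}))^w$. Summing over $w$ proves the claim. Fix an instance satisfying it and (10).

*Local distributions.* For a set $U$ of at most $\gamma W/2$ variables, let $Y_U$ consist of the $y$ of weight at most $W/2$ with $\chi(y)$ supported in $U$. By the claim, $Y_U$ is a vector space on which $\chi$ is injective. So the equations $\sum y_{cj}\ell_{cj}(z)=0$, for $y\in Y_U$, have solutions in $\mathbb F_q^U$. Let $P_U$ be uniform on these solutions.

For $U'\subseteq U$, the equations supported in $U'$ are exactly those of $Y_{U'}$. Hence $P_U$ has marginal $P_{U'}$. If $U$ contains the variables of row $c$, then $(\ell_{cj}(z))_j\in\mathcal C$, so $z$ selects one state of that row.

*The capacity.* Put $L=rq^2$, so that $dL\le\gamma W/2$. For a set $\mathcal L$ of $L$ rows, draw $z$ from the local distribution on their variables. Let $Z_{\mathcal L}$ consist of the $L$ selected states, together with all states in an independent, uniformly random $r$-subset of the rows in $\mathcal L$.

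If $S$ lies within the rows of some $\mathcal L$, set $f(S)=\Pr[Z_{\mathcal L}\cap S\ne\emptyset]$. By consistency of the marginals, this does not depend on $\mathcal L$. Otherwise set $f(S)=1$.

If $S$ meets more than $L-r$ rows, then $f=1$ on all its supersets. If not, every $S\cup I$ with $|I|\le r$ lies within a single $\mathcal L$, where $f$ is the hitting probability of a random set. In both cases (2) holds, so $f$ is a capacity of order $r$.

Every row has $f=1$. If variable $x$ occurs in $\deg(x)$ rows, then the star of the assignment $z_x=b$ has $f\le P_{\{x\}}(b)+r\deg(x)/L$. Summing over all stars gives at most $dN+(r/L)\,q\cdot dNq=2dN$. By (10), the distortion is at least $q^{1-\varepsilon}/(2d)$.

When $n/r$ is large, Bertrand's postulate supplies a prime $q=\Theta((n/r)^{1/(6+2\varepsilon)})$ with $Nq^3\le n$. We pad with states that $f$ ignores. When $n/r$ is bounded, the claim follows from $\rho_r(n)\ge1$ by decreasing $c_\varepsilon$. □

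## 7 Conclusion

The difference between finite and infinite order has a polynomial cost in planning. A transition can satisfy Choquet's inequalities up to any fixed order, and every set-valued surrogate can still be wrong by a factor $n^{1/4-\varepsilon}$. These inequalities guarantee a bounded factor only when the order is proportional to the number of states.

We have not determined the exact exponent. For fixed $r\ge3$, Theorem 1 and the upper bound recorded by Devanur *et al.* [2013] place it between $1/4$ and $1/2$. Whether it tends to $1/4$ as $r$ grows is left open.

## References

[Badanidiyuru *et al.*, 2012] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. In *Proc. of SODA*, 2012.

[Balcan and Harvey, 2011] M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *Proc. of STOC*, 2011.

[Bérczi *et al.*, 2024] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, and T. Schwarcz. Monotonic decompositions of submodular set functions. arXiv:2406.04728, 2024.

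[Bhaskara *et al.*, 2010] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *Proc. of STOC*, 2010.

[Bhaskara *et al.*, 2012] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, and Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In *Proc. of SODA*, 2012.

[Chateauneuf and Jaffray, 1989] A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17, 1989.

[Chlamtáč and Manurangsi, 2018] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. In *Proc. of APPROX/RANDOM*, 2018.

[Chlamtáč *et al.*, 2017] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *Proc. of SODA*, 2017.

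[Choquet, 1954] G. Choquet. Theory of capacities. *Annales de l'Institut Fourier*, 5, 1954.

[Devanur *et al.*, 2013] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[Edmonds, 1965] J. Edmonds. Minimum partition of a matroid into independent subsets. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

[Givan *et al.*, 2000] R. Givan, S. M. Leach, and T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 122, 2000.

[Goemans *et al.*, 2009] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. In *Proc. of SODA*, 2009.

[Grigoriev, 2001] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[Hrushovski, 1993] E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62, 1993.

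[Montes *et al.*, 2019] I. Montes, E. Miranda, and P. Vicig. Outer approximating coherent lower probabilities with belief functions. *International Journal of Approximate Reasoning*, 110, 2019.

[Schoenebeck, 2008] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proc. of FOCS*, 2008.

[Shafer, 1976] G. Shafer. *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[Trevizan *et al.*, 2007] F. W. Trevizan, F. G. Cozman, and L. N. de Barros. Planning under risk and Knightian uncertainty. In *Proc. of the 20th IJCAI*, 2007.

[Walley, 1991] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[Weitz, 2006] D. Weitz. Counting independent sets up to the tree threshold. In *Proc. of STOC*, 2006.
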